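# MULTI-SUBSPACE META-LEARNING WITHOUT A MARGIN: NEAR-OPTIMAL CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-subspace meta-learning (MUSML) assigns each task to one of $K$ subspaces by its training loss and updates that subspace by its validation loss. Its convergence theorem bounds the squared meta-gradient by $O(K^2/\sqrt T)$ after $T$ tasks, provided the subspaces are used equally often and every task prefers one of them by a fixed margin. In this paper, we remove both conditions and improve the rate. We allow a task to use any subspace whose training loss is within $\gamma$ of the best. A new meta-learner then reaches an $\varepsilon$-stationary point with $O(\varepsilon^{-3}+\min\{\gamma^{-1}\varepsilon^{-2}\log^2(1/\varepsilon),\varepsilon^{-4}\})$ tasks, independently of $K$. The guarantee has an explicit train–validation mismatch term, which vanishes under the original margin condition and for sum-of-minimum objectives. We prove a lower bound for randomized algorithms that matches up to the logarithms. Thus exact assignments cost $\Theta(\varepsilon^{-4})$ tasks, while a tolerance of about $\varepsilon$ reduces the cost to $\Theta(\varepsilon^{-3})$.

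## 1 INTRODUCTION

A meta-learner that faces several kinds of tasks can keep several meta-models and let each task choose one. In MUSML (Jiang et al., 2021), the meta-models are subspaces of the parameter space. Theorem 1 of that paper gives the rate $O(\sigma^2K^2/\sqrt T)$ when the subspaces are selected equally often. Reaching gradient norm $\varepsilon$ therefore takes $O(K^4\varepsilon^{-4})$ tasks.

That theorem also assumes that the best subspace of every task beats the runner-up by a fixed margin. Along a continuous training path, this prevents any task from changing its subspace, so the initialization determines the clustering. Without the margin, the meta-gradient of a task jumps whenever the task moves. Such jumps violate the mean-square smoothness on which the $O(\varepsilon^{-3})$ variance-reduced methods rely (Fang et al., 2018; Li et al., 2021).

In this paper, a task pays a small penalty for disagreeing with the choices it would have made at a few earlier iterates. Changes of subspace then decrease a potential function, and this decrease pays for the variance that the changes create.

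Our contributions are the following.

(i) We propose Anchored MUSML, whose rate is $O(T^{-2/3}+\min\{\log^2T/(\gamma T),T^{-1/2}\})$ plus a mismatch term. It needs no margin or balance condition and has no factor of $K$. Under the margin condition, it replaces $O(K^2T^{-1/2})$ by $O(T^{-2/3})$.

(ii) We show that the mismatch term is zero in two standard settings, and exponentially small for stable base learners once the tolerance exceeds the sampling error.

(iii) We prove that the dependence on $\varepsilon$ and $\gamma$ is optimal up to logarithms, already for two subspaces.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $[K]=\{1,\dots,K\}$, and $u_+=\max\{u,0\}$. The symbols $\mathbb E_\tau$ and $\mathbb P_\tau$ refer to a fresh task, and $\mathbb E$ refers to the randomness of the algorithm. We write $\asymp$ for equality up to absolute constants.

## 2 RELATED WORK

The proof of Jiang et al. (2021) follows the analysis of MAML by Fallah et al. (2020). A later version (Jiang et al., 2022) uses softmax selection and studies generalization. Hard assignments also appear in clustered federated learning, where Ghosh et al. (2020) assume separated clusters and a good initialization. For sum-of-minimum objectives, Ding et al. (2024) prove that a generalized Lloyd algorithm needs $O(\varepsilon^{-2})$ iterations, each of which processes all tasks.

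An expected minimum of smooth losses is a difference-of-convex function. Stochastic methods for this class are studied by Xu et al. (2019). The $O(\varepsilon^{-3})$ bound of Nguyen et al. (2025) requires the sampled part to be mean-square smooth, which fails for a minimum. One can instead apply PAGE (Li et al., 2021) to a softmax at temperature $\gamma$. Its standard bound is then $O(\varepsilon^{-3}/\gamma)$, which at $\gamma=\varepsilon$ is no better than plain stochastic gradient descent. Our bound at that tolerance is $O(\varepsilon^{-3}\log^2(1/\varepsilon))$.

Our estimator combines the random refreshes of PAGE with nested reference points (Zhou et al., 2018; Asi et al., 2021). Bounding the number of moves by requiring a minimum gain is classical in local search (Arya et al., 2004), and Sinha & Chatterjee (2026) use hysteresis to control routing in clustered federated learning. The new ingredient here is a nested penalty that pays for the estimator's variance at every time scale.

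Our lower bound uses a chain of hidden directions, as in Carmon et al. (2020) and Arjevani et al. (2023). The latter prove $\Omega(\varepsilon^{-4})$ for general noisy gradients and $\Omega(\varepsilon^{-3})$ under mean-square smoothness. The closest construction is that of Peng et al. (2026), who hide sign vectors across individually smooth components and prove that PAGE is optimal for such finite sums. We do not claim the exponent $3$ as new. The new part is the cost $\min\{\gamma^{-1}\varepsilon^{-2},\varepsilon^{-4}\}$ of assigning tasks whose losses are all smooth.

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

Let $x=(\mathbf S_1,\dots,\mathbf S_K)\in\mathbb R^p$ collect the bases, and let $\mathbf v_\tau^{(k)}$ be the output of the inner loop for task $\tau$ in subspace $k$. Write
$$h_{\tau,k}(x)=\mathcal L(\mathcal D^{tr}_\tau;\mathbf S_k\mathbf v^{(k)}_\tau),\qquad f_{\tau,k}(x)=\mathcal L(\mathcal D^{vl}_\tau;\mathbf S_k\mathbf v^{(k)}_\tau).$$
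We assume throughout that the functions of $\tau$ below are measurable and integrable. Let $\mathcal F$ be the $\sigma$-field generated by the task's identity and training set, and let $r_{\tau,k}(x)=\mathbb E_\tau[f_{\tau,k}(x)\mid\mathcal F]$. Sum-of-minimum optimization is the case $h=f$, in which the same data are used for selection and for the update.

An *assignment* is an $\mathcal F$-measurable map $a$ from tasks to $[K]$. Define
$$\Phi(x,a)=\mathbb E_\tau f_{\tau,a(\tau)}(x),\qquad \nabla\Phi(x,a)=\mathbb E_\tau\nabla f_{\tau,a(\tau)}(x).$$
The pair $(x,a)$ is *$\gamma$-admissible* if
$$h_{\tau,a(\tau)}(x)\le\min_k h_{\tau,k}(x)+\gamma\quad\text{for every }\tau .$$
MUSML uses $k_x^*(\tau)=\arg\min_kh_{\tau,k}(x)$, and its theorem bounds $\|\nabla\Phi(x,k^*_x)\|^2$. All ties are broken toward the smallest index. We write $\Phi_0=\Phi(x_0,k^*_{x_0})$ for the initial loss.

### 3.2 ANCHORED MULTI-SUBSPACE META-LEARNING

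The meta-learner stores *anchors* $y^0,\dots,y^J$. The anchor $y^0$ is the current iterate, and $y^j$ is refreshed every $2^j$ steps on average. Given a penalty $\rho\ge0$, the base learner computes, for $j=J,J-1,\dots,0$,
$$a^j(\tau)=\arg\min_{k\in[K]}\Big\{h_{\tau,k}(y^j)+\rho\,\#\{i>j:a^i(\tau)\ne k\}\Big\}.\tag{1}$$
Three properties follow directly. The assignment $a^j$ depends only on $y^j,\dots,y^J$. The pair $(y^j,a^j)$ is $J\rho$-admissible. If $y^j=y^{j+1}$, then $a^j=a^{j+1}$.

The meta-learner also stores an estimate $g^j$ of each $\nabla\Phi(y^j,a^j)$. In Algorithm 1, $a^j$ always refers to (1) with the current anchors.

**Algorithm 1** Anchored MUSML.

**Require:** $x_0$, stepsize $\eta$, number of steps $n$, levels $I\le J$, penalty $\rho$, batch sizes $b_0,\dots,b_I$.

1. Set every $y^j$ to $x_0$. Set every $g^j$ to the average of $\nabla f_{\tau,a^0(\tau)}(x_0)$ over one batch of $b_I$ fresh tasks.
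2. For $t=0,\dots,n-1$:
   - Let $a_t=a^0$, $g_t=g^0$ and $x_{t+1}=x_t-\eta g_t$.
   - Independently draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\ge j)=2^{-j}$.
   - Set $y^0=\dots=y^\ell=x_{t+1}$.
   - If $\ell\ge I$, let $g$ be the average of $\nabla f_{\tau,a^\ell(\tau)}(y^\ell)$ over $b_I$ fresh tasks.
   - If $\ell<I$, let $g$ be $g^{\ell+1}$ plus the average of $\nabla f_{\tau,a^\ell(\tau)}(y^\ell)-\nabla f_{\tau,a^{\ell+1}(\tau)}(y^{\ell+1})$ over $b_\ell$ fresh tasks.
   - Set $g^0=\dots=g^\ell=g$.
3. Return $(\hat x,\hat a)=(x_t,a_t)$ for a uniformly random $t\in\{0,\dots,n-1\}$.

With $I=0$ and $\rho=0$, this is minibatch MUSML.

### 3.3 THEORETICAL ANALYSIS

Fix a tolerance $\gamma\ge0$. The proofs are in the appendices.

**Assumption 1.** There is a connected set $X$, containing the segments between consecutive iterates, on which the following hold.

(i) Each $h_{\tau,k}$ is continuous. Each $\nabla f_{\tau,k}$ is $L$-Lipschitz and has norm at most $G$.

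(ii) Every $\gamma$-admissible pair satisfies $\mathbb E_\tau\|\nabla f_{\tau,a(\tau)}(x)-\nabla\Phi(x,a)\|^2\le\sigma^2$.

(iii) Every $\gamma$-admissible pair satisfies $\Phi(x,a)\ge\Phi_0-\Delta$.

Conditions (i) and (ii) are the counterparts of the smoothness, compactness and variance conditions of Jiang et al. (2021). One can always take $\sigma=G$, and $\Delta=\Phi_0$ for nonnegative losses.

Since selection and update use different losses, we need a measure of their disagreement. Let $A(\tau)$ be the set of $k$ such that $h_{\tau,k}(x)\le\min_{k'}h_{\tau,k'}(x)+\gamma$ for some $x\in X$. Define
$$D_\tau(x)=\max_{k,k'\in A(\tau)}\big[(r_{\tau,k}-h_{\tau,k})(x)-(r_{\tau,k'}-h_{\tau,k'})(x)\big],\qquad\kappa(\delta)=\sup_{x\in X}\mathbb E_\tau(D_\tau(x)-\delta)_+ .$$

**Theorem 1.** *Suppose that Assumption 1 holds, $0<\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and $0\le\gamma\le\Delta$. Set*
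$$\eta=\frac1{2L},\quad n=\Big\lceil\frac{10L\Delta}{\varepsilon^2}\Big\rceil,\quad J=\Big\lceil\log_2\max\Big\{n,\frac\sigma\varepsilon\Big\}\Big\rceil,\quad\rho=\frac\gamma J,\quad\kappa=\kappa\Big(\frac\rho4\Big).$$
*Let $I\in\{0,\lceil\log_2(\sigma/\varepsilon)\rceil\}$, with $I=0$ if $\gamma=0$, and set*
$$b_I=\Big\lceil\frac{2\sigma^2}{\varepsilon^2}\Big\rceil,\qquad b_j=\Big\lceil10\cdot2^{(3j+I)/2}+\frac{2^{j+1}G^2}{L\rho}\Big\rceil\quad(j<I).$$
*Then Algorithm 1 returns a $\gamma$-admissible pair with*
$$\mathbb E\|\nabla\Phi(\hat x,\hat a)\|^2\le\varepsilon^2+4L\kappa,\qquad\mathbb E\,\Phi(\hat x,\hat a)\le\Phi_0+\tfrac32\Delta+n\kappa .$$
*For the better choice of $I$, the expected number of tasks is*
$$O\left(\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma L\Delta}{\varepsilon^3}+\min\Big\{\frac{J^2G^2\Delta}{\gamma\varepsilon^2},\ \frac{\sigma^2L\Delta}{\varepsilon^4}\Big\}\right),\tag{2}$$
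*with an absolute implied constant.*

The next result controls $\kappa$.

**Proposition 1.** *(i) Suppose that, for every task and every $x\in X$, the two smallest training losses differ by more than $\gamma$. Then $\kappa=0$ and $\hat a=k^*_{\hat x}$.*

*(ii) If $h=f$, then $\kappa=0$.*

*(iii) Suppose that losses lie in $[0,1]$ and that the samples within a task are i.i.d. Suppose also that replacing one of the $N_{tr}$ training samples changes the loss of each adapted model, at any test point, by at most $s/N_{tr}$. Then for $\delta\ge4s/N_{tr}$,*
$$\kappa(\delta)\le4K\exp\Big(-\frac{N_{tr}\delta^2}{8(2s+1)^2}\Big).$$

Case (i) is the setting of Jiang et al. (2021), with $\gamma$ a constant below their margin. There, Theorem 1 bounds the same quantity as their theorem with $O(\varepsilon^{-3})$ tasks in place of $O(K^4\varepsilon^{-4})$. In this case assignments never change, so PAGE would also attain $O(\varepsilon^{-3})$.

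The main point of Theorem 1 is that this rate survives when tasks move. In case (ii), it holds with no separation at all for $\gamma\asymp\varepsilon\log^2(1/\varepsilon)$. In case (iii), a tolerance of order $J(s+1)\sqrt{\log(2+KL/\varepsilon^2)/N_{tr}}$ makes $4L\kappa\le\varepsilon^2$. Up to logarithms, this is the sampling error of the training losses being compared.

Next, we show that (2) is essentially optimal. Consider a randomized algorithm that works in *rounds*. In each round it takes one task, either fresh or previously seen, and queries its losses and gradients at several points.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $L\Delta\le G^2$, $0<\varepsilon\le cL\Delta/G$, $\gamma\ge0$, $0\le\Lambda<\infty$ and $2\le K\le e^{cG^2/\varepsilon^2}$. Suppose that an algorithm queries at most $e^{cG^2/\varepsilon^2}$ points per round and uses at most*
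$$c\max\left\{\frac{GL\Delta}{\varepsilon^3},\ \min\Big\{\frac{G^2\Delta}{\gamma\varepsilon^2},\frac{G^2L\Delta}{\varepsilon^4}\Big\}\right\}\tag{3}$$
*rounds. Then there is an instance with $h=f$, satisfying Assumption 1 with $X=\mathbb R^p$ and $\sigma=G$, on which the algorithm fails with probability at least $9/10$. Failure means that, for its output $x$, no $\gamma$-admissible pair $(x,a)$ has both $\|\nabla\Phi(x,a)\|\le\varepsilon$ and $\Phi(x,a)\le\Phi_0+\Lambda$.*

Some condition on the loss is needed here. Otherwise an algorithm could make all bases equal and solve a problem with $K=1$, discarding the clustering. Any finite $\Lambda$ suffices.

By Markov's inequality, Algorithm 1, run at accuracy $\varepsilon/4$ and stopped at ten times its expected cost, succeeds with probability at least $7/10$ for $\Lambda=25\Delta$. So for $\sigma=G$, in the common range of the two theorems, (2) and (3) agree up to a factor $O(J^2)$. They agree up to constants when $\gamma\le\varepsilon^2/L$ or $\gamma\ge J^2G\varepsilon/L$. Table 1 shows the three regimes.

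Table 1: Optimal number of tasks for $h=f$, up to logarithms.

| tolerance | tasks |
|---|---|
| $\gamma\le\varepsilon^2/L$ | $G^2L\Delta/\varepsilon^4$ |
| $\varepsilon^2/L\le\gamma\le G\varepsilon/L$ | $G^2\Delta/(\gamma\varepsilon^2)$ |
| $\gamma\ge G\varepsilon/L$ | $GL\Delta/\varepsilon^3$ |

### 3.4 IMPLEMENTATION COST

Algorithm 1 stores $J+1$ anchors and gradient estimates, and no tasks. Each task needs at most $K(J+1)$ inner loops and two meta-gradients, compared with $K$ and one for MUSML. Rule (1) uses only the training set, so it also applies at meta-testing. The proof of Theorem 1 does not use the block structure of $x$, so it covers layers shared between subspaces.

## 4 CONCLUSION

We removed the margin condition, the balance condition and the factor $K^2$ from the convergence guarantee for multi-subspace meta-learning. With a modified meta-learner, the rate improves from $T^{-1/2}$ to $T^{-2/3}$, and the trade-off between task complexity and assignment accuracy is optimal up to logarithms. The factor $J^2$, the lower bound for $L\Delta>G^2$, and the best dependence on the mismatch remain open. We have not evaluated the algorithm experimentally.

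## A PROOF OF THEOREM 1

Admissibility follows from $J\rho=\gamma$. Put $\delta=\rho/4$, $\nabla_t=\nabla\Phi(x_t,a_t)$ and $e_t=g_t-\nabla_t$.

When discussing step $t$, we write $y^j$ and $a^j$ for the anchors and assignments at the start of the step, and we suppress $\tau$. Define
$$c_j(k)=h_k(x_{t+1})+\rho\,\#\{i>j:a^i\ne k\},\qquad\tilde a^j=\arg\min_kc_j(k).$$
If level $\ell$ is drawn, the assignments at levels $0,\dots,\ell$ all become $a_{t+1}=\tilde a^\ell$, and the others are unchanged. Let
$$q_{t,j}=\mathbb P_\tau(\tilde a^j\ne a^{j+1})\quad(j<J),\qquad Q_t=\sum_{j<J}2^{-(j+1)}q_{t,j}.$$
These quantities are determined before $\ell$ is drawn.

### A.1 THE POTENTIAL

Let
$$\Pi_t=\rho\,\mathbb E_\tau\#\{i>0:a^i\ne a^0\},\qquad Z_t=\sum_{j<J}\mathbb P_\tau(a^j\ne a^{j+1}),\qquad\Psi_t=\Phi(x_t,a_t)+\Pi_t+\delta Z_t .$$
Then $\Psi_0=\Phi_0$ and $\Psi_t\ge\Phi(x_t,a_t)\ge\Phi_0-\Delta$.

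**Lemma 1.** *For every $t<n$,*
$$\mathbb E\Psi_{t+1}\le\mathbb E\Big[\Psi_t-\frac\eta2\|\nabla_t\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|e_t\|^2-\frac\rho2Q_t\Big]+\delta2^{-J}+\kappa .$$

*Proof.* For $j<J$,
$$\min_kc_{j+1}(k)\le c_{j+1}(\tilde a^j)=\min_kc_j(k)-\rho\mathbf 1\{\tilde a^j\ne a^{j+1}\}.$$
Sum over $j<\ell$, use $\min_kc_0(k)\le c_0(a_t)$, and average over tasks. This gives
$$\mathbb E_\tau h_{a_{t+1}}(x_{t+1})+\Pi_{t+1}\le\mathbb E_\tau h_{a_t}(x_{t+1})+\Pi_t-\rho\sum_{j<\ell}q_{t,j}.$$
Both $a_t(\tau)$ and $a_{t+1}(\tau)$ lie in $A(\tau)$. Hence, at $x_{t+1}$,
$$(r-h)_{a_{t+1}}-(r-h)_{a_t}\le\delta\mathbf 1\{a_{t+1}\ne a_t\}+(D_\tau-\delta)_+ .$$
Assignments are $\mathcal F$-measurable, so $\Phi(x,a)=\mathbb E_\tau r_a(x)$. Combining the last two displays yields
$$\Phi(x_{t+1},a_{t+1})+\Pi_{t+1}\le\Phi(x_{t+1},a_t)+\Pi_t-\rho\sum_{j<\ell}q_{t,j}+\delta\,\mathbb P_\tau(a_{t+1}\ne a_t)+\kappa.\tag{4}$$

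If $\ell<J$, then $Z_{t+1}=q_{t,\ell}+\sum_{\ell<j<J}\mathbb P_\tau(a^j\ne a^{j+1})$. Comparing both assignments with $a^{\ell+1}$ gives
$$\mathbb P_\tau(a_{t+1}\ne a_t)\le q_{t,\ell}+\sum_{j\le\ell}\mathbb P_\tau(a^j\ne a^{j+1})=Z_t-Z_{t+1}+2q_{t,\ell}.$$
If $\ell=J$, then $Z_{t+1}=0$, and the same probability is at most $Z_t-Z_{t+1}+1$.

For $j<J$ we have $\mathbb P(\ell>j)=\mathbb P(\ell=j)=2^{-(j+1)}$. Averaging (4) over $\ell$ therefore gives
$$\mathbb E_\ell\Psi_{t+1}\le\Psi_t+\Phi(x_{t+1},a_t)-\Phi(x_t,a_t)-(\rho-2\delta)Q_t+\delta2^{-J}+\kappa .$$
Finally, $\rho-2\delta=\rho/2$, and smoothness with $L\eta=1/2$ gives
$$\Phi(x_{t+1},a_t)-\Phi(x_t,a_t)\le-\eta\langle\nabla_t,g_t\rangle+\frac\eta4\|g_t\|^2=-\frac\eta2\|\nabla_t\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|e_t\|^2.\qquad\square$$

### A.2 THE ESTIMATION ERROR

**Lemma 2.** *For every $n'\le n$,*
$$\sum_{t<n'}\mathbb E\|e_t\|^2\le\frac{n'\varepsilon^2}2+\sum_{t<n'}\mathbb E\Big[\frac12\|g_t\|^2+2L\rho\,Q_t\Big].$$

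*Proof.* Call a batch average minus its conditional mean a *noise term*. By induction, $e_t$ is the sum of the noise term of the latest batch drawn at initialization or at a level $\ell\ge I$, and some noise terms from levels below $I$. A term created at level $j<I$ stays in this sum until the next draw with $\ell\ge j$.

Condition on the whole sequence of levels. The set of terms in $e_t$ is then fixed, and the terms are martingale differences. Their second moments therefore add. The first term contributes at most $\sigma^2/b_I\le\varepsilon^2/2$.

Let $U_{t,j}=\|x_{t+1}-y^j\|^2$. Step $t$ creates a term at level $j<I$ with probability $2^{-(j+1)}$. Each sampled difference has squared norm at most $L^2U_{t,j+1}$ if $\tilde a^j=a^{j+1}$, and at most $4G^2$ otherwise. So the term has conditional second moment at most $(4G^2q_{t,j}+L^2U_{t,j+1})/b_j$. Given $j$, its lifetime depends only on later levels and has mean at most $2^j$. Thus
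$$\sum_{t<n'}\mathbb E\|e_t\|^2\le\frac{n'\varepsilon^2}2+\sum_{t<n'}\sum_{j<I}\frac{\mathbb E[4G^2q_{t,j}+L^2U_{t,j+1}]}{2b_j}.\tag{5}$$
Since $b_j\ge2^{j+1}G^2/(L\rho)$, the terms containing $q_{t,j}$ sum to at most $2L\rho\sum_{t<n'}\mathbb EQ_t$.

For the remaining terms, fix $j<I$. Put $\theta=2^{-(j+1)}$ and $W_t=\|x_t-y^{j+1}\|^2$. Then $W_0=0$ and $\mathbb EW_{t+1}=(1-\theta)\mathbb EU_{t,j+1}$. Young's inequality gives
$$U_{t,j+1}\le\frac{W_t}{1-\theta/2}+\frac2\theta\eta^2\|g_t\|^2 .$$
Sum over $t<n'$ and use $(1-\theta)/(1-\theta/2)\le1-\theta/2$. After rearranging,
$$L^2\sum_{t<n'}\mathbb EU_{t,j+1}\le\frac{4L^2\eta^2}{\theta^2}\sum_{t<n'}\mathbb E\|g_t\|^2=4^{j+1}\sum_{t<n'}\mathbb E\|g_t\|^2 .$$
Substituting into (5) finishes the proof, because
$$\sum_{j<I}\frac{4^{j+1}}{2b_j}\le\frac15\sum_{j<I}2^{(j-I)/2}\le\frac12.\qquad\square$$

### A.3 COMPLETING THE PROOF

Sum Lemma 1 over $t<n'$ and apply Lemma 2. The terms in $\|g_t\|^2$ and $Q_t$ cancel. Since $n'2^{-J}\le1$ and $\delta\le\Delta/4$,
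$$\mathbb E\Psi_{n'}+\frac1{4L}\sum_{t<n'}\mathbb E\|\nabla_t\|^2\le\Phi_0+\frac\Delta4+n'\Big(\frac{\varepsilon^2}{8L}+\kappa\Big).$$
Taking $n'=n$ gives
$$\mathbb E\|\nabla\Phi(\hat x,\hat a)\|^2\le\frac{5L\Delta}n+\frac{\varepsilon^2}2+4L\kappa\le\varepsilon^2+4L\kappa.$$
Taking $n'\le n-1\le10L\Delta/\varepsilon^2$ gives $\mathbb E\Phi(x_{n'},a_{n'})\le\Phi_0+\frac32\Delta+n\kappa$.

For $I=0$, the number of tasks is $(n+1)b_0=O(\sigma^2L\Delta/\varepsilon^4)$. For $I=\lceil\log_2(\sigma/\varepsilon)\rceil$, its expectation is
$$b_I+n\Big(2^{-I}b_I+\sum_{j<I}2^{-(j+1)}b_j\Big)\le b_I+n\Big(\frac{3\sigma}\varepsilon+1+13\cdot2^I+\frac{IJG^2}{L\gamma}\Big).$$
Since $2^I\le2\sigma/\varepsilon$ and $I\le J$, this proves (2). $\square$

## B PROOF OF PROPOSITION 1

(i) For a fixed task, the sets $\{x\in X:k^*_x(\tau)=k\}$ are relatively open and partition $X$. By connectedness, one of them is all of $X$. The margin then makes $A(\tau)$ a singleton, so $D_\tau=0$ and every admissible assignment is exact.

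(ii) Here $r=f=h$, so $D_\tau=0$.

(iii) We follow Bousquet & Elisseeff (2002). Given the task's identity, exchanging a training sample with an independent copy shows that $r_{\tau,k}-h_{\tau,k}$ has mean at most $s/N_{tr}\le\delta/4$ in absolute value. Replacing one training sample changes it by at most $(2s+1)/N_{tr}$. McDiarmid's inequality gives
$$\mathbb P_\tau\big(|r_{\tau,k}-h_{\tau,k}|>\delta/2\big)\le2\exp\Big(-\frac{N_{tr}\delta^2}{8(2s+1)^2}\Big).$$
If $D_\tau>\delta$, this event occurs for some $k$. A union bound and $D_\tau\le2$ finish the proof. $\square$

## C PROOF OF THEOREM 2

We first build the instances at unit scale. They contain $N$ random sign vectors of length $d$, called keys, which must be found in order. Each task reveals only one coordinate of the next key.

### C.1 CONSTRUCTION

Let $1\le N\le d$, with $d$ larger than an absolute constant. Let $s_1,\dots,s_N$ be independent and uniform in $\{\pm1/\sqrt d\}^d$. Each task has one loss $\varphi_\tau$, defined on *blocks* $w=(u_1,\dots,u_N,z)\in(\mathbb R^d)^{N+1}$. For $x=(w_1,\dots,w_K)$, we set $h_{\tau,k}(x)=f_{\tau,k}(x)=\varphi_\tau(w_k)$. This is a MUSML problem with one-dimensional subspaces, noiseless tasks and no inner steps.

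Fix a smooth function $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\psi'<0$ on $(0,1)$. For $0<a<b$, let $\beta_{a,b}(v)=\psi\big((\|v\|-a)/(b-a)\big)$. Its first two derivatives have dimension-free bounds. Define
$$\alpha_i=1-\beta_{1/8,1/4}(u_i-s_i),\qquad t_i=\sum_{l\le i}\alpha_l,\qquad\pi_i=\psi(t_{i-1})-\psi(t_i),\qquad\Gamma_j=\sqrt d\sum_is_{ij}\pi_i,$$
with $t_0=0$. Then $\pi_i\ge0$, $\sum_i\pi_i\le1$ and $|\Gamma_j|\le1$.

**Lemma 3.** *If the functions $c_i$ have values, gradients and Hessians bounded by $1$, then $\sum_ic_i\pi_i$ has gradient and Hessian bounded by an absolute constant.*

*Proof.* Let dots denote derivatives along a unit direction with components $\xi_l$ in $u_l$. By the product rule, it suffices to bound $\sum_i|\dot\pi_i|$ and $\sum_i|\ddot\pi_i|$.

Let $i^*$ be the largest $i$ with $t_{i-1}<1$. The terms with $i>i^*$ vanish, and $t_{i^*}<2$. Each $\alpha_l$ is nonnegative with bounded Hessian, so $|\dot\alpha_l|\le C\sqrt{\alpha_l}\|\xi_l\|$ and $|\ddot\alpha_l|\le C\|\xi_l\|^2$. By Cauchy–Schwarz, the sequence $(t_i,\dot t_i,\ddot t_i)_{0\le i\le i^*}$ has total variation bounded by an absolute constant. It starts at zero, so it is also bounded.

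The maps $\psi'(t)\dot t$ and $\psi''(t)\dot t^2+\psi'(t)\ddot t$ are Lipschitz on bounded sets. Their total variations along this sequence are the two sums to be bounded. $\square$

We use two variants, indexed by $\chi\in\{0,1\}$:
$$\text{switching }(\chi=1):\ V_j=-2\sqrt d\,z_j-65\,\Gamma_j,\qquad\text{smooth }(\chi=0):\ V_j=-\sqrt d\,\Gamma_j\sin z_j .$$
Let $H(w)=\|w\|^2/2$ for $\|w\|\le r_0$, and $H(w)=r_0\|w\|-r_0^2/2$ otherwise. There are three kinds of tasks.

- The *base task* has probability $1/3$ and loss
$$B=H+\chi\frac{\langle\mathbf 1,z\rangle}{\sqrt d}-M^2\sum_i\beta_{1/16,1/2}(u_i-s_i)-M\sum_i\pi_i\,\beta_{1/4,1/2}(z-s_i)\,\beta_{1/16,4}(u_i-s_i).$$
- *Key task* $j\in[d]$ has probability $1/(3d)$ and loss $\omega V_j+(1-\chi)R(1-\omega)$, where $\omega=\beta_{R,2R}(w)$.
- *Remote task* $l\in\{2,\dots,K\}$ has probability $1/(3(K-1))$ and loss $R^2(1-\beta_{R^2,2R^2}(w-o_l))$. Here $o_l$ is $10lR^2$ times a fixed unit vector.

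The initial point is $x_0=(0,o_2,\dots,o_K)$, so $\Phi_0\le65$.

The constant $M$ is absolute and is fixed in Lemma 5. Below, $C$ denotes absolute constants, which may depend on $M$. For $R\ge\sqrt d$, Lemma 3 and the product rule show that $B-H$ and all key and remote losses have gradients bounded by $C\sqrt d$. Choose $r_0\asymp\sqrt d$ larger than twice this bound plus $6$.

All losses then have gradients bounded by $C\sqrt d$. These gradients are $C$-Lipschitz in the switching variant and $C\sqrt d$-Lipschitz in the smooth variant. For the key losses, this uses $|V_j|\le C\sqrt dR$ on the support of $\omega$, together with $\|\nabla\omega\|\le C/R$ and $\|\nabla^2\omega\|\le C/R^2$.

Let $\gamma'$ and $\Lambda'\ge0$ be the tolerance and the loss allowance at unit scale. We take $R$ sufficiently large in terms of $d,K,\gamma',\Lambda'$.

### C.2 STATIONARY POINTS REVEAL THE KEYS

**Lemma 4.** *Every pair satisfies $\Phi(x,a)\ge-CN$. If $\Phi(x,a)\le65+\Lambda'$, then the base task is assigned to a block $w$ with $\|w\|\le R$, and all other blocks have norm greater than $2R$.*

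*Proof.* It suffices to consider pairs with $\Phi\le65+\Lambda'$. We use
$$B(w)\ge H(w)-\|w\|-CN,\qquad\frac1d\sum_j|V_j(w)|\le65+2\|w\|.$$
If no block lies within $2R^2$ of some $o_l$, then $\Phi\ge R^2/(3K)-C\sqrt dR-CN$, which is too large. So each of these $K-1$ disjoint balls contains a block, of norm greater than $2R$. Let $w$ be the remaining block.

Key losses are nonnegative outside radius $2R$. The key tasks therefore contribute at least $-65-2\min\{\|w\|,2R\}$ to $3\Phi$. If the base task used a block of norm greater than $R$, then $3\Phi\ge(r_0-5)R-r_0^2/2-CN$, which is again too large. Hence it uses $w$, with $\|w\|\le R$, and $3\Phi\ge H(w)-3\|w\|-CN\ge-CN$. $\square$

**Lemma 5.** *In the switching variant, suppose that $\gamma'\le1$. In either variant, let $(x,a)$ be $\gamma'$-admissible, with $\Phi(x,a)\le65+\Lambda'$ and $\|\nabla\Phi(x,a)\|\le1/24$. Then the block $w$ of Lemma 4 satisfies $\|u_i-s_i\|<1/8$ for all $i$.*

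*Proof.* Let $a_j\in\{0,1\}$ indicate whether key task $j$ is assigned to $w$. In the smooth variant every $a_j$ equals $1$, since $|V_j|\le\sqrt d<R-\gamma'$. Three times the $w$-component of $\nabla\Phi$ is
$$E=\nabla B(w)+\frac1d\sum_ja_j\nabla V_j(w),\qquad\|E\|\le\frac18 .$$
By the choice of $r_0$, this forces $\|w\|<r_0$, so $\nabla H(w)=w$.

*Step 1: $\|z\|\le2$.* The $z$-component of $E$ is
$$E_z=z+\sum_i\theta_i(z-s_i)-\nu,\tag{6}$$
where $\theta_i\ge0$, and $\theta_i=0$ if $\pi_i=0$. Here $\nu_j=(2a_j-1)/\sqrt d$ in the switching variant and $\nu_j=\Gamma_j\cos z_j/\sqrt d$ in the smooth variant. In both cases $\|\nu\|\le1$. By (6), $z$ is a convex combination of $\nu+E_z$ and the keys, which proves the claim.

*Step 2: no distance $\|u_i-s_i\|$ lies in $[1/8,1/4]$.* Suppose that one does. The term of $B$ with coefficient $M^2$ then contributes a vector of norm at least $c_1M^2$ to $E_{u_i}$.

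The key tasks contribute the $u_i$-gradient of $\sum_lc_l\pi_l$, with the coefficients held fixed. These coefficients are $c_l=-65\sum_ja_js_{lj}/\sqrt d$ in the switching variant and $c_l=-\sum_js_{lj}\sin z_j$ in the smooth variant. In both cases $|c_l|\le65$. By Lemma 3 and $\|u_i\|\le5/4$, all contributions other than the first have total norm at most $C_1M$.

The constants $c_1,C_1>0$ depend only on $\psi$. For $M$ large, this contradicts $\|E\|\le1/8$.

*Step 3: no distance exceeds $1/4$.* Otherwise, let $i$ be the first index with $\|u_i-s_i\|>1/4$. By Step 2, near $w$ we have $\pi_i=1$, all other $\pi_l=0$, and $\Gamma_j=\sqrt d\,s_{ij}$. We claim that $\|\nu-s_i\|\le1/8$.

In the smooth variant, $\|\nu-s_i\|^2=\frac1d\sum_j(1-\cos z_j)^2\le4/d\le1/64$.

In the switching variant, key tasks have loss $0$ at the other blocks. If $|z_j|<32/\sqrt d$, then $V_j<-1$ when $s_{ij}>0$, and $V_j>1$ when $s_{ij}<0$. Admissibility then forces $\nu_j=s_{ij}$. By Step 1, at most $d/256$ coordinates have $|z_j|\ge32/\sqrt d$. Hence $\|\nu-s_i\|^2\le(4/d)(d/256)=1/64$.

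Equation (6) now reads $(1+\theta_i)(z-s_i)=\nu-s_i+E_z$. So $\|z-s_i\|\le1/4$ and $\beta_{1/4,1/2}(z-s_i)=1$. Consequently,
$$E_{u_i}=u_i+\theta(u_i-s_i),\qquad\theta\ge0,\qquad\theta\|u_i-s_i\|\ge M\|\nabla\beta_{1/16,4}(u_i-s_i)\| .$$
Thus $u_i$ is a convex combination of $E_{u_i}$ and $s_i$. It follows that $\|u_i\|\le1$, $\|u_i-s_i\|\le9/8$, and $\theta\|u_i-s_i\|=\|E_{u_i}-u_i\|\le9/8$. But $\|\nabla\beta_{1/16,4}\|$ is bounded below by a positive constant at radii in $[1/4,9/8]$. This is a contradiction for $M$ large. $\square$

### C.3 THE KEYS ARE HARD TO FIND

Say that a block *touches* key $i$ if $\|u_i-s_i\|\le1/2$ or $\|z-s_i\|\le1/2$.

**Lemma 6.** *Suppose that an algorithm uses at most $N\lfloor d/4\rfloor$ rounds, queries at most $e^{d/50}$ blocks per round, and outputs at most $e^{d/50}$ blocks. With probability at least $9/10$, no output block touches key $N$.*

*Proof.* Suppose that $w$ touches none of the keys $i,\dots,N$. Near $w$, the summands of $B$ with index at least $i$ vanish, and
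$$\Gamma_j=\sqrt d\Big(\sum_{l<i}s_{lj}\pi_l+s_{ij}\psi(t_{i-1})\Big).$$
Call the resulting expressions for the losses the *phase-$i$ formulas*. They depend on the keys only through $s_1,\dots,s_{i-1}$ and, for key task $j$, the single coordinate $s_{ij}$.

We may let the algorithm choose each task, since it can simulate sampling. Split the rounds into $N$ phases of length $\lfloor d/4\rfloor$, and count the output as part of phase $N$. Consider a simulated run in which phase $i$ is answered with the phase-$i$ formulas.

In this run, a block produced in phase $i$ is determined by the algorithm's random seed, the keys before $i$, and at most $d/4$ adaptively revealed coordinates of $s_i$. Conditionally on these, every key $l\ge i$ has $d'\ge3d/4$ independent uniform signs left.

A vector within distance $1/2$ of $s_l$ disagrees with it in sign on at most $d/4\le d'/3$ coordinates, where zero counts as positive. By Hoeffding's inequality, this has probability at most $e^{-d'/18}\le e^{-d/24}$. So the probability that, for some $i$, a block in phase $i$ touches a key $l\ge i$ is at most
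$$(Nd/4+1)\,e^{d/50}\cdot2N\,e^{-d/24}\le\frac1{10},$$
since $N\le d$ and $d$ is large. Outside this event, every simulated answer is correct, so the simulated and real runs coincide. $\square$

### C.4 SCALING

Fix one constant $C$ that serves in the gradient and smoothness bounds of Section C.1 and in the bound $\Phi_0-\inf\Phi\le CN$ from Lemma 4. Let
$$\bar\gamma=\min\Big\{\frac{G\varepsilon}L,\max\Big\{\gamma,\frac{\varepsilon^2}L\Big\}\Big\},\qquad\mu=24\varepsilon,\qquad d=\Big\lfloor\frac{G^2}{C^2\mu^2}\Big\rfloor .$$
The quantity (3) equals $cG^2\Delta/(\varepsilon^2\bar\gamma)$. Since $\varepsilon\le cL\Delta/G\le cG$, the integer $d$ is large and $d\asymp G^2/\varepsilon^2$.

Replace every loss $\varphi$ by $\mu\lambda\,\varphi(\cdot/\lambda)$, and replace $x_0$ by $\lambda x_0$. Then $\gamma'=\gamma/(\mu\lambda)$ and $\Lambda'=\Lambda/(\mu\lambda)$, and all gradients have norm at most $C\mu\sqrt d\le G$. Choose the variant and $\lambda$ as follows.

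- If $\gamma\le G\varepsilon/L$, use the switching variant with $\lambda=\max\{\gamma/\mu,C\mu/L\}$. Then $\gamma'\le1$, and the smoothness constant is at most $C\mu/\lambda\le L$.
- Otherwise, use the smooth variant with $\lambda=G/L$. The smoothness constant is at most $C\mu\sqrt d/\lambda\le L$.

In both cases $\mu\lambda\asymp\bar\gamma$. Take $N=\min\{d,\lfloor\Delta/(C\mu\lambda)\rfloor\}$, so that Assumption 1 holds with $\sigma=G$. We have $\bar\gamma\le G\varepsilon/L\le c\Delta$ and $\Delta/\bar\gamma\le L\Delta/\varepsilon^2\le G^2/\varepsilon^2$. Therefore $N\ge1$ and $N\asymp\Delta/\bar\gamma$.

For $c$ small enough, (3) is at most $N\lfloor d/4\rfloor$, and each round queries at most $Ke^{cG^2/\varepsilon^2}\le e^{d/50}$ blocks. By Lemma 5, a successful output contains a block that touches key $N$ after rescaling. By Lemma 6, this has probability at most $1/10$ over the keys and the algorithm's randomness. Averaging gives a fixed choice of keys on which the algorithm fails with probability at least $9/10$. $\square$
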